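# Finite-Sample Reproducible Learning in Multiple Graphical Models with Minimax Optimal Power

Claude

*Autonomous unpublished manuscript*

**Abstract:** Network data often come from many related subpopulations, and the edges reported from them should be reproducible. The available false discovery rate (FDR) guarantee for the union of $k$ high-dimensional Gaussian graphs is asymptotic and assumes algorithmic stability. We propose the pooled residual filter, which controls the FDR in finite samples given only a bound on the degree. The number of graphs may be nearly exponential in the sample size. We determine the signal strength needed for power one and prove matching lower bounds. With many graphs, the unknown neighborhoods become costly at degree $n^{2/3}$. Over a wide sparsity range, a polynomial-time version attains the optimal threshold, including its constant.

*Key words and phrases:* False discovery rate, Heterogeneity, Minimax optimality, Multiple graphical models, Power.

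## 1. Introduction

Large studies in genomics, neuroscience and economics measure the same variables on several subpopulations. Gaussian graphical models describe the conditional dependence within each subpopulation, and the union of their graphs describes the population as a whole. Controlling the FDR of the reported edges is a standard way to make such findings reproducible.

For a single graph there are two main approaches. The first tests each pair of nodes; Liu (2013) obtained asymptotic FDR control in this way. The second uses knockoffs. Li and Maathuis (2021) proved finite-sample control when the sample size $n$ is at least twice the dimension $p$, and Zhou et al. (2022) treated high dimensions asymptotically.

Less is known for $k$ graphs whose union has maximum degree $d$. Ren et al. (2019) gave a chi-based test of one edge, valid when $d^2(k+\log p)^2=o(n)$. Liu (2017) tested differences and similarities between graphs, and Bhowal et al. (2026) proved exact recovery under an irrepresentability condition. In related regression models, Liu et al. (2021) controlled the FDR for $k=O(\log p)$, and Bellec and Romon (2021) obtained chi-square limits under conditions that include $dk=o(n)$.

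The closest work is that of Zhou, Pan, Zheng and Tan (hereafter ZPZT). Their multiple graphical knockoff filter controls the FDR for the union graph asymptotically, under a stability assumption on the selection algorithm. Their power theorem requires a signal strength, defined in (2.1) below, of larger order than $k+\log p$.

This paper makes three contributions. First, we construct a procedure whose FDR is at most the nominal level in finite samples. It needs no stability assumption, eigenvalue bound or precision matrix estimate. Second, its power tends to one at signal strength of order

$$
\log p+\sqrt{k\log p}+\frac{d^{3/2}\sqrt{k\log p}}{n}+\frac{d^2\log^2p}{n},\tag{1.1}
$$

and we show that each term is necessary. Third, when the last two terms are negligible we identify the exact constant. It is attained in polynomial time when the eigenvalues are bounded and $d^2\log(pk)\log(ek)=o(n)$.

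The first two terms of (1.1) are familiar from Gaussian mean models (Kolar et al., 2011; Butucea et al., 2023). The fourth corresponds to the single-graph rate of Ren et al. (2015). The third appears to be new.

Section 2 presents the model and the procedure. Section 3 states the theoretical results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

**Notations:** Let $[-a]=\{1,\dots,p\}\setminus\{a\}$, $x_+=\max(x,0)$, $N=p(p-1)/2$ and $H=\sum_{i\le N}1/i$. The digamma function is $\psi$, and $c,C$ are positive constants whose values may change. Put

$$
I_k(y)=\tfrac12\{y-k\log(1+y/k)\},\quad y\ge0,\qquad \tau_k=I_k^{-1}.
$$

The function $\tau_k$ is increasing and concave, and

$$
\max\{2\sqrt{kx},\,2x\}\le\tau_k(x)\le2\sqrt{kx}+2x.\tag{1.2}
$$

## 2. Finite-sample FDR control of multiple graphs

### 2.1 Model settings

We observe independent matrices $\mathbf X^{(1)},\dots,\mathbf X^{(k)}$. The $n^{(t)}$ rows of $\mathbf X^{(t)}$ are i.i.d. centered Gaussian vectors with positive definite precision matrix $\Omega^{(t)}$. Write $n=\min_tn^{(t)}$ and $\bar n=\max_tn^{(t)}$. The partial correlations and the signal strength of a pair $(a,b)$ are

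$$
\rho^{(t)}_{ab}=-\frac{\Omega^{(t)}_{ab}}{(\Omega^{(t)}_{aa}\Omega^{(t)}_{bb})^{1/2}},\qquad
\lambda_{ab}=\sum_{t=1}^kn^{(t)}(\rho_{ab}^{(t)})^2.\tag{2.1}
$$

The target is $E=\{(a,b):a<b,\ \lambda_{ab}>0\}$, and $\mathrm{NE}_a$ is the neighborhood of $a$ in $E$. We fix a level $q\in(0,1)$ and define

$$
\mathrm{FDR}(\widehat E)=\mathbb E\frac{|\widehat E\setminus E|}{|\widehat E|\vee1},\qquad
\mathrm{Power}(\widehat E)=\mathbb E\frac{|\widehat E\cap E|}{|E|}.
$$

### 2.2 Review of the multiple graphical knockoff filter

ZPZT build nodewise knockoffs from precision matrix estimates with spectral error $O(b_n)$. Their Theorem 1 gives $\mathrm{FDR}\le q+O(\rho_{np}+p^{-c})$, where $\rho_{np}\to0$ is postulated by the stability condition. It also assumes bounded eigenvalues, balanced samples, sparse fitted coefficients and $kb_n\to0$. At the usual rate $b_n\asymp d\sqrt{\log p/n}$, the last requirement is $k^2d^2\log p=o(n)$.

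Their Theorem 2 needs $\lambda_{ab}\gg k+\log p$ on every edge, and $\lambda_{ab}\gg|\mathrm{NE}_a|(k+\log p)$ on a fixed fraction of each neighborhood. Moreover, their threshold rule forces any nonempty output to contain more than $p/q$ edges. On a forest, the power is therefore at most $\mathrm{FDR}/(1-q)$.

### 2.3 Pooled residual filter

Our procedure combines sample splitting (Wasserman and Roeder, 2009), double selection (Belloni et al., 2014) and an explicit allowance for bias (see Armstrong et al., 2020). The main task is to make that allowance as small as possible across the $k$ groups.

Take $n_0$ rows of group $t$ and disjoint sets $S,A\subset[-a]$. Put $m=|A|\ge1$, $\nu=n_0-|S|$ and $h=\nu-m-1$. Let $\mathrm{RSS}(S)$ be the residual sum of squares from regressing column $a$ on the columns in $S$. Define

$$
G^{(t)}(a,A\mid S)=h\left\{\log\frac{\mathrm{RSS}(S)}{\mathrm{RSS}(S\cup A)}-\psi\Big(\frac\nu2\Big)+\psi\Big(\frac{\nu-m}2\Big)\right\}.\tag{2.2}
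$$

Let $\sigma_t^2(a\mid S)$ be the conditional variance of node $a$ given the nodes in $S$. We measure what $S$ omits by

$$
\theta_a^{(t)}(S)=1-\sigma_t^2(a\mid[-a])/\sigma_t^2(a\mid S).
$$

This quantity decreases as $S$ grows and vanishes if $S\supset\mathrm{NE}_a$.

**Step 1: Construct conditioning sets.** Reserve $n_1$ rows of each group, where $\log p\le n_1\le n/4$.

**Definition 1.** A *pilot* computes sets $S_a^{(t)}\subset[-a]$ of size at most $n_1/2$ from the reserved rows. It has *accuracy* $\Delta$, a nonrandom positive number, if for each $a$ the vector $\boldsymbol\theta_a=(\theta_a^{(t)}(S_a^{(t)}))_{t\le k}$ satisfies

$$
\mathbb P\big(\|\boldsymbol\theta_a\|_2\le\Delta,\ \|\boldsymbol\theta_a\|_\infty\le1/4\big)\ge1-p^{-3}.
$$

A pilot need not find all the neighbors. We give two constructions.

*Search pilot.* Put $u=(d+5)\log p$ and $v=u+\log k$. When $|S|=|A|=d$ and $S\supset\mathrm{NE}_a$, the law of $\sum_tG^{(t)}(a,A\mid S)^2$ on the reserved rows depends only on $(n_1,d,k)$. Let $Q_-$ and $Q_+$ be its $e^{-u}$ and $1-e^{-u}$ quantiles. Call a $d$-subset $S$ of $[-a]$ *acceptable* if every $d$-subset $A$ of $[-a]\setminus S$ satisfies

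$$
\sum_tG^{(t)}(a,A\mid S)^2\le Q_+,\qquad\max_tG^{(t)}(a,A\mid S)\le4v.
$$

For all $t$, let $S_a^{(t)}$ be the first acceptable set, or the empty set if there is none. This is a pooled neighborhood goodness-of-fit test, in the spirit of Verzelen and Villers (2010).

*Greedy pilot.* If $p\le n_1/2$, take $S_a^{(t)}=[-a]$. Otherwise, with tuning constants $C_1,C_2$, proceed as follows.

1. On $\lfloor n_1/2\rfloor$ reserved rows of each group, run the Lasso for node $a$ with penalty $C_1\{\log(2kp^3)/n_1\}^{1/2}$. Initialize $S_a^{(t)}$ with the $d$ coefficients that are largest in absolute value.
2. From the other reserved rows, form $R=\lceil C_2\log(ek)\rceil$ batches of $n_2=\lfloor n_1/(2R)\rfloor$ rows per group.
3. On each batch in turn, compute $Z_j=\sum_{t:\,j\notin S_a^{(t)}}G^{(t)}(a,\{j\}\mid S_a^{(t)})$ for $j\in[-a]$. Add the $d$ nodes with the largest $Z_j$ to every $S_a^{(t)}$.

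The greedy pilot runs in polynomial time.

**Step 2: Calculate statistics.** For $a<b$, let $S_{ab}^{(t)}=(S_a^{(t)}\cup S_b^{(t)})\setminus\{a,b\}$. On the unreserved rows, compute

$$
T_{ab}=\sum_tG^{(t)}(a,\{b\}\mid S_{ab}^{(t)}).
$$

With $B=4\sqrt{\bar n}\,\Delta$, set

$$
P_{ab}=\exp\Big[-I_k\Big\{\big(\sqrt{(T_{ab})_+}-B\big)_+^2\Big\}\Big]+3p^{-3}.\tag{2.3}
$$

The last term pays for exceptional events, as in Berger and Boos (1994).

**Step 3: Find the global threshold.** Order the $P_{ab}$, and let $\hat\imath$ be the largest $i$ with $P_{(i)}\le iq/(NH)$, or zero if there is none. This is the rule of Benjamini and Yekutieli (2001).

**Procedure 1 (pooled residual filter).** Run Steps 1–3 and report $\widehat E=\{(a,b):P_{ab}\le\hat\imath q/(NH)\}$.

## 3. Theoretical properties

We use three conditions.

**Condition 1.** Every node has at most $d$ neighbors in $E$, where $1\le d\le(p-1)/2$ is the bound supplied to the procedure.

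**Condition 2.** As $n\to\infty$, we have $p\to\infty$, $d\log p+\log k=o(n)$ and $\bar n\le M_2n$ for a constant $M_2$.

**Condition 3.** The eigenvalues of every $\Omega^{(t)}$ lie in $[1/M_1,M_1]$ for a known constant $M_1$.

Condition 2 is used only for asymptotic statements, and corresponds to the growth conditions in the power theorem of ZPZT. Condition 3 is used only for the greedy pilot.

### 3.1 FDR control guarantee

The first lemma splits (2.2) exactly into noise and signal, so no approximation error accumulates over the groups. It builds on the negative binomial representation of the multiple correlation coefficient (Gurland, 1968). Let $\varphi(z)=-z-\frac12\log(1-2z)$ for $z<1/2$.

**Lemma 1.** *In (2.2), suppose $\nu\ge2m+2$, and let $\theta=1-\sigma_t^2(a\mid S\cup A)/\sigma_t^2(a\mid S)$. Then $G^{(t)}(a,A\mid S)$ has the law of $Y+U$, where $Y$ and $U\ge0$ are independent and the law of $Y$ depends only on $(\nu,m)$. Moreover:*

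1. *$\mathbb EY=0$, $\operatorname{Var}Y\le2m$, and $\log\mathbb Ee^{zY}\le m\varphi(z)$ for $z<1/2$.*
2. *$\mathbb EU=-h\log(1-\theta)$ and $\operatorname{Var}U\le4\,\mathbb EU$.*
3. *$\mathbb Ee^{-3U}\le e^{-\nu\theta/4}$.*
4. *There is $\Lambda\sim\frac{\theta}{1-\theta}\chi^2_\nu$, with $(U,\Lambda)$ independent of $Y$, such that $\mathbb E(e^{zU}\mid\Lambda)\le e^{z\Lambda/(1-2z)}$ for $0\le z<1/2$.*

The second lemma bounds the bias caused by omitted neighbors.

**Lemma 2.** *In one group, let $S_a\subset[-a]$ and $S_b\subset[-b]$. Let $\tilde\rho$ be the partial correlation of $a$ and $b$ given $(S_a\cup S_b)\setminus\{a,b\}$, and put $w=\{\theta_a(S_a)\theta_b(S_b)\}^{1/2}$. Then $|\tilde\rho|\ge|\rho_{ab}|-w$. If $\rho_{ab}=0$ and $\theta_a(S_a)\vee\theta_b(S_b)\le1/4$, then $|\tilde\rho|\le4w/3$.*

The third lemma supplies the value of $\Delta$.

**Lemma 3.** *Assume Condition 1.*

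*(a) If $n_1\ge305\{(d+5)\log p+\log k\}$, the search pilot has accuracy*

$$
\Delta=\frac{12(\sqrt{Q_+-Q_-}+5u)}{n_1-d}.
$$

*For a universal constant $C$, this satisfies $\Delta^2\le C(d^{3/2}\sqrt{k\log p}+d^2\log^2p)/n_1^2$.*

*(b) Under Condition 3, there are $C_1,C_2,C_3$ depending only on $M_1$ such that, if $n_1\ge C_3d\log(pk)\log(ek)$, the greedy pilot has accuracy $\Delta$ given by*

$$
\Delta^2=C_3\,d^2\log(pk)\log(ek)\,\tau_k(\log p)/n_1^2 .
$$

**Theorem 1 (Finite-sample FDR control).** *With any pilot of accuracy $\Delta$, Procedure 1 satisfies*

$$
\mathrm{FDR}(\widehat E)\le q .
$$

*In particular, with the search pilot and $n_1,\Delta$ as in Lemma 3(a), this holds for all positive definite $\Omega^{(1)},\dots,\Omega^{(k)}$ satisfying Condition 1.*

Theorem 1 has no remainder term, and the degree bound replaces all the structural assumptions listed in Section 2.2. The sample size requirement is $n\gtrsim d\log p+\log k$, in place of $n\gg k^2d^2\log p$.

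### 3.2 Power analysis

The next result applies to any set of strong edges, whatever the strength of the others.

**Theorem 2.** *Use a pilot of accuracy $\Delta$. Let $F\subset E$ have $s\ge1$ elements, put $x_s=\log\{4NH/(qs)\}$, and suppose $x_s\le\log(p^3/3)$. If, for some $\epsilon\in(0,1]$,*

$$
\min_{(a,b)\in F}\lambda_{ab}\ge\frac{1+\epsilon}{1-3n_1/n}\Big\{\sqrt{\tau_k(x_s)}+5\sqrt{\bar n}\,\Delta\Big\}^2,\tag{3.1}
$$

*then*

$$
\mathbb E\frac{|\widehat E\cap F|}{s}\ge1-\frac{30}{\epsilon^2x_s}-\frac6{p^3}.
$$

The restriction on $x_s$ holds for all large $p$. To state the consequences, define

$$
L=\log(p^2/s),\qquad\eta=\frac{d^{3/2}\sqrt{k\log p}+d^2\log^2p}{n}.
$$

**Corollary 1.** *Assume Conditions 1–2. Fix $\epsilon,\delta\in(0,1)$, suppose $1\le s=|E|\le p^{2-\delta}$, and let $\lambda=\min_E\lambda_{ab}$. In each case below, a suitable $n_1$ gives $\mathrm{FDR}(\widehat E)\le q$ for all large $n$, and $\mathrm{Power}(\widehat E)\to1$ uniformly.*

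*(a) The search pilot is used and $\lambda\ge C\{\tau_k(L)+\eta\}$, where $C$ depends only on $M_2$.*

*(b) The search pilot is used, $\eta=o\{\tau_k(L)\}$, and $\lambda\ge(1+\epsilon)\tau_k(L)$.*

*(c) The greedy pilot is used, Condition 3 holds, $d^2\log(pk)\log(ek)=o(n)$, and $\lambda\ge(1+\epsilon)\tau_k(L)$.*

The threshold $\tau_k(L)$ is asymptotic to $2L$ when $k\ll L$, and to $2\sqrt{kL}$ when $k\gg L$. In cases (b) and (c), the required signal is therefore of smaller order than that of ZPZT for every $k$. No subset of stronger edges is needed, and $E$ may consist of a single edge.

We now show that these requirements cannot be improved. Let $\mathcal G(d)$ be the set of models satisfying Condition 1 with all eigenvalues in $[1/2,2]$. Let $\mathcal M(s,\lambda)$ be the subset in which $E$ consists of $s$ disjoint edges, each with $\lambda_{ab}\ge\lambda$.

**Theorem 3 (Lower bounds).** *Assume Condition 2, and fix $\epsilon\in(0,1)$ and $\kappa\in(0,1/2)$. Let $\widehat E$ be any procedure, possibly randomized, with $\sup_{\mathcal G(d)}\mathrm{FDR}(\widehat E)\le q+o(1)$. Then*

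$$
\inf_{\mathcal M(s,\lambda)}\mathrm{Power}(\widehat E)\le q+o(1)
$$

*in each of the following cases.*

*(a) $s\le p/4$ and $\lambda\le(1-\epsilon)\tau_k(L)$.*

*(b) $d\ge2$, $sd\le p^\kappa$ and $\lambda\le c\eta$, where $c$ depends only on $\kappa$ and $M_2$.*

Part (a) shows that the constant in Corollary 1(b)–(c) is exact for $s\le p/4$. Since $\eta=o\{\tau_k(L)\}$ when $d=1$, the two parts show that (1.1) is the minimax rate whenever $sd\le p^\kappa$.

In that range, the order $\tau_k(L)$ is attainable for $k=1$ exactly when $d\lesssim\sqrt{n/\log p}$. For $k\ge d\log^3p$, it is attainable exactly when $d\lesssim n^{2/3}$. The alternatives in part (b) have degree one, so every procedure valid over $\mathcal G(d)$ pays for the bound $d$ even when the true graph is much sparser.

## 4. Discussion

A degree bound is enough for finite-sample FDR control in multiple Gaussian graphical models, with minimax optimal power. These results concern a new procedure, and do not settle whether the filter of ZPZT is itself valid without stability. Our finite-sample constants are conservative, and we have not studied numerical performance.

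The search pilot takes time exponential in $d$, and we do not know whether the full rate (1.1) is attainable in polynomial time. Extending Theorem 3(b) beyond $sd\le p^\kappa$ is also open.

## Supplementary Materials

### S1. Proofs of Lemmas 1 and 2, and an auxiliary lemma

**Proof of Lemma 1.** Write $\sigma^2=\sigma_t^2(a\mid S\cup A)$. Given the columns in $S\cup A$, the variables $\mathrm{RSS}(S\cup A)/\sigma^2$ and $\{\mathrm{RSS}(S)-\mathrm{RSS}(S\cup A)\}/\sigma^2$ are independent, with laws $\chi^2_{\nu-m}$ and $\chi^2_m(\Lambda)$. Here $\sigma^2\Lambda$ is the squared norm of the regression mean after the columns in $S$ are projected out. Thus $\Lambda\sim\frac\theta{1-\theta}\chi^2_\nu$.

Put $\alpha=(\nu-m)/2$ and $r=\nu/2$, and let $J\mid\Lambda\sim\mathrm{Poisson}(\Lambda/2)$. Marginally, $J$ is negative binomial:

$$
\mathbb P(J=j)=\frac{r(r+1)\cdots(r+j-1)}{j!}\,\theta^j(1-\theta)^r.
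$$

By the Poisson mixture representation of $\chi^2_m(\Lambda)$, the ratio $\mathrm{RSS}(S\cup A)/\mathrm{RSS}(S)$ is $\mathrm{Beta}(\alpha,m/2+J)$ given $J$. This is the law of a product of independent variables $V\sim\mathrm{Beta}(\alpha,m/2)$ and $\mathrm{Beta}(r+i,1)$, $0\le i<J$. Hence the decomposition holds with

$$
Y=-h(\log V-\mathbb E\log V),\qquad U=h\sum_{0\le i<J}\frac{e_i}{r+i},
$$

where the $e_i$ are independent standard exponentials.

*Part 1.* We have $1-e^{-mx/2}\le mx/2$ and $1-e^{-x}\ge xe^{-x/2}$. The second derivative of $\log\mathbb Ee^{zY}$ is therefore

$$
\begin{aligned}
h^2\{\psi'(\alpha-hz)-\psi'(r-hz)\}
&=h^2\int_0^\infty xe^{-(\alpha-hz)x}\,\frac{1-e^{-mx/2}}{1-e^{-x}}\,dx\\
&\le\frac{h^2m/2}{(\alpha-1/2-hz)^2}=m\varphi''(z),
\end{aligned}
$$

where we used $\alpha-1/2=h/2$. Set $z=0$ for the variance bound, and integrate twice for the other bound.

*Part 2.* The negative binomial score for $r$ is $\sum_{i<J}(r+i)^{-1}+\log(1-\theta)$. Its mean is zero, which gives $\mathbb EU$. By the information identity, its variance is $\mathbb E\sum_{i<J}(r+i)^{-2}$. The law of total variance then gives

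$$
\operatorname{Var}U=2h^2\,\mathbb E\sum_{i<J}(r+i)^{-2}\le(2h/r)\,\mathbb EU\le4\,\mathbb EU.
$$

*Part 3.* Since $h\ge\nu/2$, we have $\mathbb Ee^{-3he_i/(r+i)}\le1/2$ for $i<\nu$. Thus $\mathbb Ee^{-3U}\le\mathbb E2^{-\min(J,\nu)}$. The variable $J$ is a sum of $\nu$ independent negative binomials of shape $1/2$, each nonzero with probability $1-\sqrt{1-\theta}\ge\theta/2$. So $\min(J,\nu)$ stochastically dominates $\mathrm{Bin}(\nu,\theta/2)$, and $\mathbb Ee^{-3U}\le(1-\theta/4)^\nu$.

*Part 4.* Since $U\le2\sum_{i<J}e_i$, we have $\mathbb E(e^{zU}\mid\Lambda)\le\mathbb E\{(1-2z)^{-J}\mid\Lambda\}=e^{z\Lambda/(1-2z)}$. ∎

**Proof of Lemma 2.** Let $S=(S_a\cup S_b)\setminus\{a,b\}$, and let $K$ be the inverse of the conditional covariance matrix of $(X_a,X_b)$ given $X_S$. Put $\theta=\theta_a(S\cup\{b\})\le\theta_a(S_a)$ and $\theta'=\theta_b(S\cup\{a\})\le\theta_b(S_b)$. Then $K_{aa}=(1-\theta)\Omega_{aa}$ and $K_{bb}=(1-\theta')\Omega_{bb}$.

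Further conditioning reduces a Gaussian covariance matrix, so $\Omega_{\{a,b\},\{a,b\}}-K$ is positive semidefinite. Bounding its off-diagonal entry by the geometric mean of its diagonal entries gives

$$
\big|\rho_{ab}-\tilde\rho\sqrt{(1-\theta)(1-\theta')}\big|\le\sqrt{\theta\theta'}\le w.
$$

Both claims follow. ∎

**Lemma S1.** *Let $G_t=Y_t+U_t$ be at most $k$ independent variables as in Lemma 1, with parameters $(\nu_t,m,\theta_t)$. Let $x>0$.*

*(a) For fixed $w_t\ge0$, $\mathbb P(\sum w_tY_t<-2\sqrt{mx}\,\|w\|_2)\le e^{-x}$.*

*(b) For fixed $w_t\in[0,1]$, $\mathbb P(\sum w_tU_t<\sum w_t\nu_t\theta_t/12-x/3)\le e^{-x}$.*

*(c) $\mathbb P(Y_t>2\sqrt{mx}+2x)\le e^{-x}$.*

*(d) If $m=1$, all $\nu_t\le\bar\nu$, and $B\ge\{5\bar\nu\sum\theta_t/(1-\theta_t)\}^{1/2}$, then*

$$
\mathbb P\Big[\sum G_t\ge\{\sqrt{\tau_k(x)}+B\}^2\Big]\le e^{-x}+e^{-\bar\nu}.
$$

**Proof.** Parts (a) and (c) are Chernoff bounds from Lemma 1. They use $\varphi(-z)\le z^2$ for $z\ge0$, the identity $\sup_z\{zy-m\varphi(z)\}=I_m(y)$, and (1.2). For (b), Jensen's inequality gives $\mathbb Ee^{-3w_tU_t}\le e^{-w_t\nu_t\theta_t/4}$, and Markov's inequality applies.

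For (d), let $\Lambda=\sum\Lambda_t$. Lemma 1 of Laurent and Massart (2000) states that a sum of independent $\chi^2_1$ variables with weights $a_i\ge0$ exceeds $\|a\|_1+2\|a\|_2\sqrt y+2\|a\|_\infty y$ with probability at most $e^{-y}$. Taking $y=\bar\nu$ gives $\mathbb P(\Lambda>B^2)\le e^{-\bar\nu}$.

Write $\tau=\tau_k(x)$ and $z_*=\tau/\{2(k+\tau)\}$, so that $z_*\tau-k\varphi(z_*)=x$. Let $\alpha=\sqrt\tau/(\sqrt\tau+B)$ and $z=\alpha z_*$. Then $1-2z\ge1-\alpha$, and the threshold equals $\tau/\alpha+B^2/(1-\alpha)$. (Terms involving $B$ are omitted if $B=0$.) The probability that the threshold is reached and $\Lambda\le B^2$ is at most

$$
\exp\Big\{-\frac{z\tau}\alpha-\frac{zB^2}{1-\alpha}+k\varphi(z)+\frac{zB^2}{1-2z}\Big\}\le e^{-z_*\tau+k\varphi(z_*)}=e^{-x}.\qquad∎
$$

### S2. Proof of Lemma 3

**Part (a).** Here $m=d\le u\le v$ and $\nu=n_1-d\ge304v$. Fix a $d$-set containing $\mathrm{NE}_a$. For this set, $U_t=0$ for every $A$ and $t$. By the definition of $Q_+$ and Lemma S1(c), it is acceptable except with probability $2p^de^{-u}$.

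Now fix any $d$-set $S$, and choose a $d$-set $A\subset[-a]\setminus S$ containing $\mathrm{NE}_a\setminus S$. The parameters in Lemma 1 are then $\theta_t=\theta_a^{(t)}(S)$. We may assume $\theta\neq0$. Let $t_*$ maximize $\theta_t$. Except with probability $5e^{-u}$,

$$
\begin{gathered}
\|Y\|_2^2\ge Q_-,\qquad\langle Y,U\rangle\ge-2u\|U\|_2,\qquad\|U\|_2\ge\nu\|\theta\|_2/12-u/3,\\
Y_{t_*}\ge-2u,\qquad U_{t_*}\ge\nu\|\theta\|_\infty/12-u/3.
\end{gathered}
$$

The second bound is Lemma S1(a) conditional on $U$. The third is Lemma S1(b) with $w=\theta/\|\theta\|_2$. The last two use a single nonzero weight.

On this event, $\|Y+U\|_2^2\le Q_+$ implies $\|U\|_2\le\sqrt{Q_+-Q_-}+4u$, and hence $\|\theta\|_2\le\Delta$. Likewise, $Y_{t_*}+U_{t_*}\le4v$ implies $\|\theta\|_\infty\le76v/\nu\le1/4$. So a set that violates either bound is acceptable with probability at most $5e^{-u}$. A union bound gives total failure probability at most $7p^de^{-u}=7p^{-5}\le p^{-3}$.

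It remains to bound $Q_+-Q_-$. By Lemma S1(a) and (c),

$$
\mathbb P(|Y_t|>y)\le2\exp[-\min\{y^2/(16d),\,y/4\}].
$$

Thus $Y_t^2\,1\{|Y_t|\le4d\}$ has tail at most $2e^{-y/(16d)}$, and $Y_t^2\,1\{|Y_t|>4d\}$ has tail at most $2e^{-\sqrt y/4}$.

We use the following form of Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). If $W_1,\dots,W_k$ are independent and $\mathbb P(|W_t|>y)\le2e^{-(y/K)^\alpha}$ with $\alpha\in\{1/2,1\}$, then

$$
\mathbb P\Big\{\Big|\sum(W_t-\mathbb EW_t)\Big|>CK(\sqrt{kx}+x^{1/\alpha})\Big\}\le2e^{-x}.
$$

Applying it to both pieces with $x=2u$ gives $Q_+-Q_-\le C(d\sqrt{ku}+u^2)$. Since $u\le6d\log p$, the bound on $\Delta^2$ follows.

**Part (b).** The case $p\le n_1/2$ is trivial, so assume $p>n_1/2$. Constants depend only on $M_1$, and $C_3$ is chosen last. For $C_3$ large we have $R\le p$, $d(R+1)\le n_2/2$ and $n_2\ge8\log p$.

Let $V_t=\sigma_t^2(a\mid S_a^{(t)})-\sigma_t^2(a\mid[-a])$ for the current sets, so that $\theta_a^{(t)}(S_a^{(t)})\le M_1V_t$. Let $\beta^{(t)}$ be the regression vector of node $a$ on the other nodes.

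*Initialization.* We use the standard Lasso bound for Gaussian designs (Wainwright, 2019, Theorems 7.13 and 7.16 and Example 7.14). Under Condition 3, if $y\ge\log(2p)$ and $n_0\ge Cdy$, a penalty equal to a sufficiently large constant times $\sqrt{y/n_0}$ gives $\|\hat\beta-\beta\|_2^2\le Cdy/n_0$ with probability at least $1-e^{-y}$.

Keeping the $d$ largest coefficients gives a vector $\tilde\beta$ with at most twice the $\ell_2$ error, and $V_t\le M_1\|\tilde\beta-\beta^{(t)}\|_2^2$. Taking $y=\log(2kp^3)$, we obtain

$$
\max_tV_t\le Cd\log(pk)/n_1\tag{S.1}
$$

except with probability $p^{-3}/2$. Later rounds can only decrease $V_t$.

*One round.* The deterministic part is the usual argument for greedy regression (Das and Kempe, 2011). Condition on the earlier batches. Let $\gamma_{tj}$ be the conditional covariance of nodes $a$ and $j$ given $S_a^{(t)}$, and put $g_j=\sum_t\gamma_{tj}^2$.

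Let $K$ be the conditional covariance matrix of the nodes in $[-a]\setminus S_a^{(t)}$ given $S_a^{(t)}$. Its eigenvalues lie in $[1/M_1,M_1]$. If $b$ is the corresponding part of $\beta^{(t)}$, then $\gamma_t=Kb$ on these nodes, and

$$
V_t=b^\top Kb=b^\top\gamma_t\le(M_1V_t)^{1/2}\Big(\sum_{j\in\mathrm{NE}_a}\gamma_{tj}^2\Big)^{1/2}.
$$

Hence $\sum_{j\in\mathrm{NE}_a}g_j\ge\sum_tV_t/M_1$. Adding a set $J$ lowers $V_t$ by $\gamma_{t,J'}^\top K_{J'J'}^{-1}\gamma_{t,J'}$, where $J'=J\setminus S_a^{(t)}$. It therefore lowers $\sum_tV_t$ by at least $\sum_{j\in J}g_j/M_1$.

The parameter $\theta_{tj}$ of a summand of $Z_j$ lies between $\gamma_{tj}^2/M_1^2$ and $M_1^2\gamma_{tj}^2$, and $1-\theta_{tj}\ge M_1^{-2}$. Lemma S1(a), (b) and (d), with $x=7\log p$, give

$$
cn_2g_j-2\tau_k(x)\le Z_j\le Cn_2g_j+2\tau_k(x).
$$

These bounds hold for all $j$ and all rounds, except with probability $4pR\,p^{-7}\le p^{-3}/2$.

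Compare the selected set $J$ with a $d$-set containing $\mathrm{NE}_a$. This gives $\sum_Jg_j\ge c\sum_{\mathrm{NE}_a}g_j-Cd\tau_k(x)/n_2$. Consequently, for some $c_0\in(0,1)$ depending only on $M_1$,

$$
\sum_tV_t^{\rm new}\le(1-c_0)\sum_tV_t+Cd\,\tau_k(x)/n_2.
$$

*Conclusion.* Take $C_2=1/c_0$, so that $(1-c_0)^R\le1/k$. By (S.1) and $\log(pk)\le C\tau_k(\log p)$, the final sets satisfy $\sum_tV_t\le Cd\log(ek)\tau_k(\log p)/n_1$. Now use $\|\boldsymbol\theta_a\|_2^2\le M_1^2(\max_tV_t)\sum_tV_t$ and (S.1). For $C_3$ large, (S.1) also gives $\|\boldsymbol\theta_a\|_\infty\le1/4$. ∎

### S3. Proofs of Theorems 1 and 2 and Corollary 1

Fix $(a,b)$ and condition on the reserved rows. Except with probability $2p^{-3}$, the bounds in Definition 1 hold at both nodes. Call this the good event. On it, the quantities $w_t$ of Lemma 2 satisfy $\sum_tw_t^2\le\Delta^2$, by the Cauchy–Schwarz inequality.

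The summands of $T_{ab}$ are conditionally independent. They satisfy Lemma 1 with

$$
m=1,\qquad\theta_t=\tilde\rho_t^2,\qquad4\le\nu_t\le\bar n,\qquad h_t\ge n^{(t)}(1-3n_1/n).
$$

**Proof of Theorem 1.** Let $(a,b)\notin E$. On the good event, Lemma 2 gives $|\tilde\rho_t|\le4w_t/3\le1/3$, so $\sum_t\theta_t/(1-\theta_t)\le2\Delta^2$. Thus Lemma S1(d) applies with $\bar\nu=\bar n$ and $B=4\sqrt{\bar n}\Delta$. Unconditionally, for every $x>0$,

$$
\mathbb P(P_{ab}-3p^{-3}\le e^{-x})\le e^{-x}+e^{-\bar n}+2p^{-3}\le e^{-x}+3p^{-3}.
$$

Since $P_{ab}>3p^{-3}$, it follows that $\mathbb P(P_{ab}\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$. For null $p$-values with this property, the rule in Step 3 has FDR at most $q$ under arbitrary dependence (Benjamini and Yekutieli, 2001, Theorem 1.3). ∎

**Proof of Theorem 2.** Let $(a,b)\in F$, put $y=\{\sqrt{\tau_k(x_s)}+B\}^2$, and let $\mu$ be the conditional mean of $T_{ab}$. On the good event, Lemmas 1–2, the triangle inequality and (3.1) give

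$$
\mu\ge\sum_th_t\tilde\rho_t^2\ge(1-3n_1/n)\big(\sqrt{\lambda_{ab}}-\sqrt{\bar n}\Delta\big)^2\ge(1+\epsilon)y.
$$

The conditional variance is at most $2k+4\mu$. By Chebyshev's inequality and (1.2), the conditional probability that $T_{ab}<y$ is at most

$$
\frac4{\epsilon^2}\Big(\frac{2k}{\mu^2}+\frac4\mu\Big)\le\frac{10}{\epsilon^2x_s}.
$$

If $T_{ab}\ge y$, then $P_{ab}\le2e^{-x_s}=qs/(2NH)$.

Let $Z$ count the edges of $F$ whose $p$-values exceed this level. Then $\mathbb EZ\le\pi s$, where $\pi=10/(\epsilon^2x_s)+2p^{-3}$. If $Z\le s/2$, then $\hat\imath\ge s-Z\ge s/2$, and the other $s-Z$ edges of $F$ are selected. Hence

$$
\mathbb E|\widehat E\cap F|/s\ge1-\pi-\mathbb P(Z>s/2)\ge1-3\pi.\qquad∎
$$

**Proof of Corollary 1.** We have $L\asymp\log p$ and $x_s/L\to1$. By concavity, $\tau_k(x_s)/\tau_k(L)\to1$ and $\tau_k(L)\asymp\tau_k(\log p)$.

For the search pilot, $\bar n\Delta^2\le C(n/n_1)^2\eta$. For (a), take $n_1=\lfloor n/4\rfloor$. For (b) and (c), let $n_1/n\to0$ slowly enough that Lemma 3 applies and $\bar n\Delta^2=o\{\tau_k(\log p)\}$. Then apply Theorems 1 and 2, the latter with $F=E$ and $\epsilon/2$. ∎

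### S4. Proof of Theorem 3(a)

Put $\tau=\tau_k(L)$ and $\lambda'=(1-\epsilon/2)\tau$. For an ordered pair $(a,b)$, consider

$$
X_b^{(t)}=\beta_tX_a^{(t)}+\varepsilon^{(t)},
$$

where $X_a^{(t)}$ and $\varepsilon^{(t)}$ are independent standard normals. Let $\mathcal E$ be the set of $\beta$ such that

$$
\max_t|\beta_t|\le1/2,\qquad\sum_tn^{(t)}\frac{\beta_t^2}{1+\beta_t^2}\ge(1-\epsilon)\tau.
$$

On $\mathcal E$, the pair has eigenvalues in $[1/2,2]$ and signal strength at least $\lambda$.

**A prior for one edge.** We construct a prior on $\mathcal E$ whose mixture likelihood ratio $\mathcal L$ against $\beta=0$ satisfies, under the mixture,

$$
\mathbb P\{\log\mathcal L>(1-\epsilon/4)L\}\to0.\tag{S.2}
$$

By passing to subsequences, we may assume that $k$ is bounded or that $k\to\infty$.

If $k$ is bounded, take $\beta_1=(\lambda'/n^{(1)})^{1/2}\to0$ and all other $\beta_t=0$. Then $\tau\sim2L$, and

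$$
\log\mathcal L=\beta_1\langle\mathbf X_a^{(1)},\boldsymbol\varepsilon^{(1)}\rangle+\beta_1^2\|\mathbf X_a^{(1)}\|_2^2/2=\{1+o_P(1)\}\lambda'/2.
$$

This gives (S.2).

If $k\to\infty$, first take independent $\beta_t\sim N(0,w/n^{(t)})$, where $w=\lambda'/k$. By (1.2), $kw^2\le8(L+L^2/k)$. Hence $\mathbb E\sum\beta_t^4\le3kw^2/n^2\to0$. Also $\sum n^{(t)}\beta_t^2=\lambda'\{1+o_P(1)\}$, so $\mathbb P(\mathcal E)\to1$.

Given $\mathbf X_a^{(t)}$, the column $\mathbf X_b^{(t)}$ is Gaussian with covariance $I+w\mathbf X_a^{(t)}\mathbf X_a^{(t)\top}/n^{(t)}$. Put $c_t=\|\mathbf X_a^{(t)}\|_2^2/n^{(t)}$ and $g(x)=x-\log(1+x)$. Under the mixture,

$$
\log\mathcal L=\tfrac12\sum_tg(wc_t)+\tfrac12\sum_twc_t(Z_t^2-1),
$$

where the $Z_t$ are i.i.d. standard normals independent of the $c_t$.

The second sum is centered with variance $O(kw^2)=o(L^2)$. For the first, $g$ is increasing and $g(x)/x^2$ is decreasing, so $g(wc_t)\le g(w)\{1+(c_t^2-1)_+\}$. Also $\max_t\mathbb E(c_t^2-1)_+\to0$. The first term is therefore at most $I_k(\lambda')\{1+o_P(1)\}$, and $I_k(\lambda')\le(1-\epsilon/2)L$ by convexity.

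Finally, condition the prior on $\mathcal E$. For large $n$, this increases the mixture measure and $\mathcal L$ by a factor of at most two. This proves (S.2).

**Many edges.** Choose disjoint ordered pairs $e_1,\dots,e_s$ uniformly at random, and give them independent coefficient vectors from this prior. All other nodes are independent standard normals. The resulting model lies in $\mathcal M(s,\lambda)$. By symmetry, the average power is $\mathbb P(e_1\in\widehat E)$, where membership ignores orientation.

Condition on the other edges and their coefficients. Then $e_1$ is uniform over at least $p^2/4$ ordered pairs. Let $\mathbb Q$ be the law with $e_1$ deleted, which does not depend on $e_1$. For fixed $K>1$, a change of measure and (S.2) give

$$
\begin{aligned}
\mathbb P(e_1\in\widehat E,\ |\widehat E|\le Ks)
&\le o(1)+\frac{4e^{(1-\epsilon/4)L}}{p^2}\sum_e\mathbb Q(e\in\widehat E,\ |\widehat E|\le Ks)\\
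&\le o(1)+8Ke^{-\epsilon L/4}\to0.
\end{aligned}
$$

If $|\widehat E|>Ks$, the false discovery proportion exceeds $1-1/K$. This event therefore has unconditional probability at most $\{q+o(1)\}/(1-1/K)$. Letting $K\to\infty$ completes the proof. ∎

### S5. Proof of Theorem 3(b)

We use the second-moment method to compare two priors whose edge sets are disjoint. We may give the procedure $\bar n$ rows in every group, since it can ignore the extra ones. Put $\zeta=1/2-\kappa$.

**The two priors.** Form $s$ disjoint blocks. Each contains two distinguished nodes $a,b$ and a pool of $D=\lfloor p/s\rfloor-2$ other nodes. Blocks are independent, and leftover nodes are independent standard normals.

Within a block, draw independent indicators $\xi_t\in\{0,1\}$. Their law and a number $r=o(1)$ are specified below. Under both priors, the marginal law of $(X_a^{(t)},X_b^{(t)})$ has a precision matrix with unit diagonal and off-diagonal entry $-r\xi_t$.

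Under prior 1, the pool nodes are independent standard normals. The only possible edge in the block is $(a,b)$, and $\lambda_{ab}\ge nr^2\sum_t\xi_t$.

Under prior 0, draw a uniform $d$-subset $A$ of the pool and independent uniform signs $\varsigma_{tj}$. With $\gamma=\sqrt{r/d}$, set

$$
X_j^{(t)}=\xi_t\gamma\,\varsigma_{tj}(X_a^{(t)}+X_b^{(t)})+\varepsilon_j^{(t)},\qquad j\in A.
$$

The errors and the remaining pool nodes are independent standard normals.

Under prior 0, the $(a,b)$ entry of the full precision matrix is $-r\xi_t+d\gamma^2\xi_t=0$. Every edge joins $a$ or $b$ to $A$, so the degree is at most $d$. Also $\|\Omega^{(t)}-I\|_2\le r+\sqrt{2r}$. Thus both priors are supported on $\mathcal G(d)$ for large $n$.

**Second moments.** Let $\mathbb P_0,\mathbb P_1$ be the two mixtures. In one block, put $W_t=\mathbf X_a^{(t)}+\mathbf X_b^{(t)}$ and $y_t=\gamma^2\|W_t\|_2^2$. Let $\pi_t$ be the posterior probability that $\xi_t=1$ given the columns $a$ and $b$. It is the same under both priors. For fixed $A$, the likelihood ratio of the block against $\mathbb P_1$ is

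$$
\mathcal L_A=\prod_t\Big[1-\pi_t+\pi_t\prod_{j\in A}e^{-y_t/2}\cosh\big(\gamma\langle W_t,\mathbf X_j^{(t)}\rangle\big)\Big].
$$

Under $\mathbb P_1$, given columns $a$ and $b$, the innermost factors are independent with mean one and second moment $\cosh y_t$. Writing $J=|A\cap A'|$, we obtain

$$
\mathbb E_1\mathcal L_A\mathcal L_{A'}=\prod_t\big[1+\mathbb E_1\{\pi_t^2(\cosh^Jy_t-1)\}\big].\tag{S.3}
$$

In each of two cases, we choose the parameters so that

$$
\mathbb E_1\mathcal L_A\mathcal L_{A'}\le p^{\zeta J}\tag{S.4}
$$

and prior 1 gives probability $1-o(1)$ to $\mathcal M(s,c\eta)$.

*Case 1: $k<d\log^3p$.* Take $\xi_1=1$, all other $\xi_t=0$, and $r=\zeta d\log p/(8\bar n)$. The variance of $X_a^{(1)}+X_b^{(1)}$ is at most four, and $8J\gamma^2\le8r\le1/2$. So (S.3) is at most

$$
\mathbb E_1e^{Jy_1}\le(1-8J\gamma^2)^{-\bar n/2}\le e^{8J\gamma^2\bar n}=p^{\zeta J}.
$$

Moreover, $\lambda_{ab}\ge nr^2\ge cd^2\log^2p/n$, which is of order $\eta$ in this case.

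*Case 2: $k\ge d\log^3p$.* Take

$$
r=\frac{\sqrt d}{16\bar n},\qquad\xi_t\sim\mathrm{Bernoulli}(\pi),\qquad\pi=\Big(\frac{\zeta d\log p}{8k}\Big)^{1/2}\le\frac12 .
$$

Let $f_r$ be the joint density of the two columns when the off-diagonal precision entry is $-r$. Since $\bar nr^2\to0$, for large $n$,

$$
f_r^2/f_0=\{(1-r^2)/\sqrt{1-4r^2}\}^{\bar n}f_{2r}\le2f_{2r}.
$$

Since $\pi_t=\pi f_r/\{\pi f_r+(1-\pi)f_0\}$, it follows that

$$
\mathbb E_1\{\pi_t^2(\cosh^Jy_t-1)\}\le4\pi^2\,\mathbb E_{f_{2r}}(\cosh^Jy_t-1)\le\frac{4\pi^2J}{d}\,\mathbb E_{f_{2r}}(\cosh^dy_t-1).
$$

The last step uses convexity in $J$.

Under $f_{2r}$ we have $y_t\le V/(4\bar n\sqrt d)$ with $V\sim\chi^2_{\bar n}$. The function $\log\cosh y$ is 1-Lipschitz and at most $y^2/2$. Therefore

$$
d\log\cosh y_t\le\tfrac1{32}+z(V-\bar n)_+,\qquad z=\sqrt d/(4\bar n).
$$

Also $\mathbb Ee^{z(V-\bar n)_+}\le1+e^{2\bar nz^2}\le1+e^{1/8}$, so $\mathbb E_{f_{2r}}\cosh^dy_t\le3$. Hence (S.3) is at most $e^{8k\pi^2J/d}=p^{\zeta J}$.

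Since $k\pi\ge c\log^2p$, every block has $\sum_t\xi_t\ge k\pi/2$, except with probability $se^{-k\pi/8}\to0$. On this event,

$$
\lambda_{ab}\ge nr^2k\pi/2\ge c\,d^{3/2}\sqrt{k\log p}/n,
$$

which is of order $\eta$ in this case.

**The mixtures are indistinguishable.** Let $\mathcal L=d\mathbb P_0/d\mathbb P_1$ for the whole data set. For independent uniform $A,A'$, the overlap $J$ is hypergeometric. Its moment generating function is bounded by that of $\mathrm{Bin}(d,d/D)$ (Hoeffding, 1963, Theorem 4), so $\mathbb Ez^J\le e^{zd^2/D}$ for $z\ge1$. By (S.4),

$$
\mathbb E_1\mathcal L^2\le e^\omega,\qquad\omega=sd^2p^\zeta/D\le2p^{-\zeta}\to0.
$$

Thus the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.

**From indistinguishability to power.** For a pool node $j$, let $\mathcal L_j$ be the likelihood ratio when prior 0 is conditioned on $j$ belonging to the set $A$ of its block. The overlap in that block is then one plus a hypergeometric variable with parameters $(D-1,d-1,d-1)$. Hence $\mathbb E_1\mathcal L_j^2\le p^\zeta e^\omega$.

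If $\widehat E\ne\emptyset$, draw one of its elements uniformly. Under prior 0, the probability of drawing a false edge is the average FDR, which is at most $q+o(1)$. A true edge has exactly one endpoint $\hat\jmath$ in a pool, and that endpoint lies in $A$. By the Cauchy–Schwarz inequality, the probability of drawing a true edge is at most

$$
\frac dD\sum_j\mathbb E_1\big[\mathcal L_j1\{\hat\jmath=j\}\big]\le\frac dD\big(sDp^\zeta e^\omega\big)^{1/2}=(\omega e^\omega)^{1/2}\to0.
$$

Therefore $\mathbb P_0(\widehat E\ne\emptyset)\le q+o(1)$, and the same bound holds under $\mathbb P_1$. Power is at most the probability of a nonempty output, and prior 1 concentrates on $\mathcal M(s,\lambda)$. This completes the proof. ∎
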